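# Estimation Error: Failure of Pointwise Decomposition and a Cubic Threshold for Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=X+\sigma Z$, where $X$ is drawn from a two-component mixture with label $U$. Revealing the label changes the normalized estimation error by $\Delta_\sigma=(\mathbb E[X|Y,U]-\mathbb E[X|Y])/\sigma$. Two theorems of Barletta, Dytso and Shamai assert that $\Delta_\sigma\to0$ almost surely as $\sigma\to0$, for Gaussian noise among others. We show that both are false. For every unbounded noise with a density and a finite mean, we construct compactly supported inputs for which $\Delta_\sigma$ is almost surely unbounded.

We then determine what can be recovered for log-concave noise. Almost sure convergence as $\sigma\to0$ holds for all mixtures if and only if $Z$ is bounded. It holds for all mixtures along some fixed sequence of noise levels if and only if $\mathbb E[e^{c|Z|^3}]<\infty$ for some $c>0$. For densities proportional to $e^{-|z|^\beta}$, every geometric sequence works when $\beta\ge3$, and no sequence works when $\beta<3$.

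## I. Introduction

Suppose that a real random variable $X$ is observed through
$$Y=X+\sigma Z,\qquad\sigma>0,$$
and that its distribution is a mixture $\mu=\alpha_1\mu_1+\alpha_2\mu_2$. That is, a label $U\in\{1,2\}$ equals $u$ with probability $\alpha_u>0$, and $X\sim\mu_u$ given $U=u$. The noise $Z$ is independent of $(X,U)$, and the same realization is used for every $\sigma$.

The normalized error of the conditional mean is $\mathcal E_\sigma=(X-\mathbb E[X|Y])/\sigma$. Let $\mathcal E_{u,\sigma}$ be the corresponding error of the estimator that is told $U=u$. This paper studies
$$\Delta_\sigma=\mathcal E_\sigma-\mathbb 1_{\{U=1\}}\mathcal E_{1,\sigma}-\mathbb 1_{\{U=2\}}\mathcal E_{2,\sigma}=\frac{\mathbb E[X|Y,U]-\mathbb E[X|Y]}{\sigma}.$$

When $\Delta_\sigma\to0$ almost surely (a.s.), the low-noise error can be analyzed one component at a time. This *pointwise decomposition* is asserted in [1, Thm. 5] for $\mu_1\perp\mu_2$ and in [1, Thm. 6] for $\mu_1\ll\mu_2$. We ask for which noise distributions, and along which noise levels, such a statement can hold.

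### A. Definitions and Notation

The noise has a density $f$. We call $f$ *unimodal* if its superlevel sets are intervals. Log-concave densities are bounded and unimodal. We call $Z$ *bounded* if its distribution has bounded support, and *unbounded* otherwise. Logarithms are natural.

For a probability measure $\nu$, put
$$g_\nu(y)=\int f\Big(\frac{y-x}{\sigma}\Big)\nu(dx),\qquad m_\nu(y)=\frac1{g_\nu(y)}\int\frac{y-x}{\sigma}f\Big(\frac{y-x}{\sigma}\Big)\nu(dx).$$
Conditional expectations are always computed by Bayes' formula. Thus $Y$ has density $g_\mu/\sigma$, and $\mathbb E[Z|Y]=m_\mu(Y)$.

Let $h_u=\alpha_u\,d\mu_u/d\mu$, which takes values in $[0,1]$. On the event $\{U=u\}$, with $v=3-u$, we have $\Delta_\sigma=m_\mu(Y)-m_{\mu_u}(Y)$. This gives the two expressions
$$\Delta_\sigma=\frac{\alpha_vg_{\mu_v}(Y)}{g_\mu(Y)}\big(m_{\mu_v}(Y)-m_{\mu_u}(Y)\big)\tag{1}$$
and
$$\Delta_\sigma=-\frac{\mathrm{Cov}(h_u(X),Z\,|\,Y)}{\mathbb E[h_u(X)|Y]}.\tag{2}$$

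**Definition 1.** A *set of noise levels* is a set $S\subset(0,1]$ with $\inf S=0$. It is *universal* for $Z$ if, for every mixture, $\Delta_\sigma\to0$ a.s. as $\sigma\to0$ in $S$. A sequence is *lacunary* if $\sup_n\sigma_{n+1}/\sigma_n<1$.

### B. Paper Outline and Contributions

1. Section II constructs counterexamples.
   - Theorem 1 shows that $(0,1]$ is not universal for any unbounded noise satisfying the mild tail condition (4). No smoothness is needed.
   - Theorem 2 shows that no set of noise levels, however sparse, is universal for unimodal noise without a cubic exponential moment. This includes Gaussian noise.
2. Section III gives the matching positive results.
   - Theorem 3 shows that $(0,1]$ is universal for bounded noise with a bounded unimodal density.
   - Theorem 4 gives universal sequences for log-concave noise with a cubic exponential moment. If the density is also Hölder continuous, it gives a square function inequality that is uniform over all input distributions.

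The two longer proofs are in the appendices.

### C. Related Literature

The closest works are [1] and the paper of Wu and Verdú [2]. The latter shows that, in Gaussian noise, discrete side information does not change the MMSE dimension. This is the mean-square counterpart of the decomposition, and our examples do not affect it. Both papers use Doob's relative limit theorems [3], of which our Lemma 2 is a version.

The counterexamples use Kakutani's theorem on product measures [4]. The proof of Theorem 4 uses the random dyadic grids of Nazarov, Treil and Volberg [5], in the parametrization of [6]. Square functions for non-doubling measures are studied in [7], under size and smoothness bounds on the kernel in terms of a function that dominates the measure. Our kernels contain the output density and the posterior mean, and no such bounds are assumed.

Recent work on the low-noise regime includes expansions of Gaussian-smoothed measures near boundaries and corners [8] and bounds on the probability of a large estimation error [9]. We are not aware of an earlier counterexample to the decomposition, or of an earlier appearance of the cubic threshold.

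## II. On the Failure of the Decomposition

### A. A Sufficient Condition for Failure

The mechanism is already visible with two points.

**Example.** Let $X\in\{0,a\}$ with $\mathbb P[X=a]/\mathbb P[X=0]=p$, and put $t=a/\sigma$. Then
$$\mathbb E[Z|Y=a+\sigma z]=z+\frac t{1+\rho},\qquad\rho=\frac{pf(z)}{f(z+t)}.\tag{3}$$
If $f(z+t)$ is comparable to $p$, both points are plausible even when $|t|$ is large. Multiplying $p$ by $1+\epsilon$ then moves the estimate by an amount of order $\epsilon|t|$.

We will repeat this configuration at infinitely many scales. Since $z$ is not known in advance, several choices of $(p,t)$ are needed.

**Definition 2.** A *probe* is a pair $(p,A)$, where $p>0$ and $A$ is a finite nonempty set of nonzero reals of the same sign, called *shifts*. It *covers* $z$ if $p\le f(z+t)\le2p$ for some $t\in A$.

**Definition 3.** We say that $Z$ *admits a counterexample along* $S$ if there are compactly supported distributions $\nu_0,\nu_1,\nu_2$ with the following properties, for all weights $\alpha_1,\alpha_2$:

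- $\nu_0$ is discrete, while $\nu_1$ and $\nu_2$ are singular continuous and mutually absolutely continuous;
- if $(\mu_1,\mu_2)=(\nu_1,\nu_2)$, then $\limsup_{\sigma\to0,\,\sigma\in S}|\Delta_\sigma|=\infty$ a.s.; and
- if $(\mu_1,\mu_2)=(\nu_0,\nu_2)$, then the same holds a.s. on $\{U=2\}$.

We use the tail condition
$$|s|\,\mathbb P[|Z-s|\le1]\to0,\qquad|s|\to\infty.\tag{4}$$
It holds if $\mathbb E|Z|<\infty$. It also holds if $f(z)=o(1/|z|)$, and hence for every unimodal density.

**Lemma 1.** *Suppose that (4) holds and that, for each $j\ge1$, there are a number $\tau_j>0$ and a family of $N_j$ probes such that*

- *all their shifts satisfy $|t|\ge\tau_j$;*
- *together they cover $[-j,j]$, except for a set of Lebesgue measure at most $2^{-j}$; and*
- *$N_j\le64^{-j}\tau_j^2$.*

*Then $Z$ admits a counterexample along some sequence tending to zero. If each probe has only one shift, then $Z$ admits a counterexample along every set of noise levels.*

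*Proof.* See Appendix A. ∎

### B. Unbounded Noise

**Theorem 1.** *Suppose that $Z$ is unbounded and satisfies (4). Then $Z$ admits a counterexample along some sequence tending to zero. In particular, $(0,1]$ is not universal.*

*Proof.* Fix $j$ and put $\tau_j=8^j$. Since $Z$ is unbounded, there are $p>0$ and a set $F$ of positive Lebesgue measure such that $p\le f\le2p$ on $F$, and $F$ lies in $(\tau_j+j,\infty)$ or in $(-\infty,-\tau_j-j)$.

The rational translates $F-t$ cover almost every real number. Hence finitely many of them, each meeting $[-j,j]$, cover this interval up to measure $2^{-j}$. The corresponding shifts have one sign and satisfy $|t|\ge\tau_j$. They form a single probe, so Lemma 1 applies with $N_j=1$. ∎

**Remark 1.** Theorem 1 applies to Gaussian noise, which [1] names as a member of its noise class. It also applies to every noise satisfying the conditions listed in [1, Lemma 1]: condition A2 there forces $f>0$ everywhere, and A3 forces $f(z)=o(1/|z|)$. The pair $(\nu_0,\nu_2)$ contradicts [1, Thm. 5], and the pair $(\nu_1,\nu_2)$ contradicts [1, Thm. 6].

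Both proofs rely on the claim in [1, Lemma 1] that $\mathbb E[Z|Y]$ stays bounded a.s., which fails by (9) below. In the proof of that lemma, the inequality $I_5\le O(1)+b(I_4+I_5+I_6)$ is solved for $I_5$. This requires $b<1$, whereas condition A4 can hold only with $b\ge1$. Our examples have a singular continuous component, so they do not contradict the statements of [1, Thms. 2–4 and Cor. 1].

### C. Noise Without a Cubic Exponential Moment

One might hope to restore almost sure convergence by letting $\sigma$ decrease along a sufficiently sparse sequence, fixed in advance. For Gaussian and heavier unimodal noise, this is impossible.

**Theorem 2.** *Suppose that*

- *$f$ is unimodal; and*
- *$\mathbb E[e^{c|Z|^3}]=\infty$ for every $c>0$.*

*Then $Z$ admits a counterexample along every set of noise levels.*

*Proof.* Fix $j$, and choose $\eta>0$ with $80j\eta<64^{-j}$. The second assumption gives points $u$ with $|u|$ arbitrarily large and $f(u)\ge e^{-\eta|u|^3}$. We treat $u=3\tau>0$; the other sign is symmetric. Take $\tau\ge j$ so large that $f$ is nonincreasing and at most $1$ on $[2\tau,\infty)$.

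Divide $[2\tau,3\tau]$ into $n=\lceil27\eta\tau^3/\log2\rceil$ equal intervals. Since $f(2\tau)/f(3\tau)\le2^n$, on one of them, say $F$, we have $p\le f\le2p$ for some $p>0$.

Cover $[-j,j]$ by $N_j=\lceil2jn/\tau\rceil$ translates $F-t$, each meeting $[-j,j]$. Each translate gives a probe $(p,\{t\})$ with $t\ge2\tau-j\ge\tau$. Moreover,
$$N_j/\tau^2\le80j\eta+2j\tau^{-3}+\tau^{-2}\le64^{-j}$$
once $\tau$ is large. Lemma 1 applies with $\tau_j=\tau$. ∎

**Remark 2.** The inputs must be allowed to depend on $S$. For standard Gaussian noise and an input of finite variance, applying the I-MMSE formula [10] to $I(U;Y)=I(X;Y)-I(X;Y|U)$ gives
$$\int_0^\infty\mathbb E[\Delta_\sigma^2]\,\frac{d\sigma}\sigma\le\log2.$$
For a fixed mixture, therefore, $\Delta_{\theta2^{-n}}\to0$ a.s. for almost every $\theta\in[1/2,1]$. Theorem 2 shows that no $\theta$ works for all mixtures.

## III. On Universal Sets of Noise Levels

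We now show that the two obstructions of Section II are the only ones for log-concave noise. Table I collects the results.

**TABLE I.** Universal sets of noise levels.

| Assumption on the noise | Conclusion | Theorem |
|---|---|---|
| bounded, with a bounded unimodal density | $(0,1]$ is universal | 3 |
| unbounded, satisfying (4) | $(0,1]$ is not universal | 1 |
| log-concave, $\mathbb E[e^{c\lvert Z\rvert^3}]<\infty$ for some $c>0$ | $\{2^{-n^2}\}$ is universal; so is every lacunary sequence if $f$ is Hölder continuous | 4 |
| unimodal, $\mathbb E[e^{c\lvert Z\rvert^3}]=\infty$ for all $c>0$ | no set is universal | 2 |

### A. Bounded Noise

The next lemma controls the denominator in (2). It is a relative limit theorem of the type in [2], [3], and we include a proof under our assumptions.

**Lemma 2.** *Suppose that $f$ is bounded and unimodal, and that $h$ is a bounded Borel function. Then, for $\mu\otimes P_Z$-almost every $(x,z)$,*
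$$\lim_{\sigma\to0}\mathbb E\big[|h(X)-h(x)|\;\big|\;Y=x+\sigma z\big]=0.$$

*Proof.* We use two standard facts, valid for every probability measure $\mu$ on $\mathbb R$ at $\mu$-almost every $x$. First,
$$\liminf_{r\to0}\frac{\mu([x-r,x+r])}{r}>0;$$
see [11, Ch. 2]. Second,
$$\eta(\delta):=\sup_I\frac1{\mu(I)}\int_I|h-h(x)|\,d\mu\to0,\qquad\delta\to0,$$
where $I$ ranges over intervals of positive mass with $x\in I\subset[x-\delta,x+\delta]$. The second fact follows from the weak $(1,1)$ bound for the uncentered maximal function, which on the line holds for every measure [12].

Fix such an $x$, and fix $z$ in the interior of $\{f>0\}$. Put $k(x')=f(z+(x-x')/\sigma)$ and $g=\int k\,d\mu$. By the first fact, $g\ge c\sigma$ for some $c>0$ and all small $\sigma$.

The function $\tilde k=\min\{k,f(z)\}$ satisfies $\tilde k\le k\le(\sup f/f(z))\,\tilde k$. Its nonempty superlevel sets are intervals containing $x$. Integrating over these sets gives
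$$\int_{|x'-x|\le\delta}|h-h(x)|\,k\,d\mu\le\frac{\sup f}{f(z)}\,\eta(\delta)\,g.$$
Since $f(u)=o(1/|u|)$, the integral over $|x'-x|>\delta$ is $o(\sigma)$. Divide by $g$, let $\sigma\to0$, and then let $\delta\to0$. ∎

On $\{U=u\}$ we have $h_u(X)>0$ a.s., so by Lemma 2 the denominator in (2) has a positive limit. Thus, for bounded unimodal $f$, a set $S$ is universal as soon as
$$\mathrm{Cov}(h(X),Z\,|\,Y)\to0\quad\text{a.s. as }\sigma\to0\text{ in }S\tag{5}$$
for every input distribution and every Borel $h:\mathbb R\to[0,1]$.

**Theorem 3.** *Suppose that $Z$ is bounded and that $f$ is bounded and unimodal. Then $(0,1]$ is universal.*

*Proof.* If $|Z|\le b$, the covariance in (5) at $Y=x+\sigma z$ is at most $2b\,\mathbb E[|h(X)-h(x)|\mid Y=x+\sigma z]$ in absolute value. Apply Lemma 2. ∎

### B. Noise With a Cubic Exponential Moment

**Theorem 4.** *Suppose that*

- *$f$ is log-concave; and*
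- *$\mathbb E[e^{c|Z|^3}]<\infty$ for some $c>0$.*

*Then the sequence $\{2^{-n^2}\}$ is universal.*

*If in addition $f$ is Hölder continuous on $\mathbb R$, then every lacunary sequence $\{\sigma_n\}$ is universal. Moreover, for every input distribution $\mu$ and every $h\in L^2(\mu)$,*
$$\sum_n\mathbb E\Big[\mathrm{Cov}\big(h(X),Z\,\big|\,X+\sigma_nZ\big)^2\Big]\le C\,\mathrm{Var}(h(X)),\tag{6}$$
*where $C$ depends only on $f$ and $\sup_n\sigma_{n+1}/\sigma_n$.*

*Proof.* See Appendix B. ∎

Theorems 1–4 combine into the following characterization.

**Corollary 1.** *Suppose that $f$ is log-concave. Then*

- *$(0,1]$ is universal if and only if $Z$ is bounded; and*
- *a universal set of noise levels exists if and only if $\mathbb E[e^{c|Z|^3}]<\infty$ for some $c>0$.*

**Example.** Let $f(z)$ be proportional to $e^{-|z|^\beta}$, with $\beta>0$. The interval $(0,1]$ is never universal. If $\beta\ge3$, every geometric sequence tending to zero is universal. If $\beta<3$, no sequence is universal. Since (6) implies (5), inequality (6) also fails for every $\beta<3$.

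## IV. Conclusion

For log-concave noise, we found exactly when the pointwise decomposition holds for all mixtures, both as $\sigma\to0$ and along some fixed sequence. Gaussian noise satisfies neither condition, although its mean-square decomposition holds.

We have not characterized the universal sets that lie between lacunary sequences and the full interval. We also do not know whether Hölder continuity can be removed from (6). Vector channels are a further open direction, since Lemma 3 below uses the order of the real line.

## Appendix A: Proof of Lemma 1

Put $\epsilon_j=4^j/\tau_j$. Since $1\le N_j\le64^{-j}\tau_j^2$, we have $\epsilon_j\le2^{-j}$ and $N_j\epsilon_j^2\le4^{-j}$. The inputs will have the form
$$X=\sum_{k\ge1}a_kB_k,\qquad B_k\in\{0,1\},\qquad0<|a_{k+1}|\le|a_k|/4,\qquad|a_1|\le1.$$
The digits $B_k$ are determined by $X$, and the possible values of $X$ form a compact set of Lebesgue measure zero. We write $\nu[w]$ for the probability under $\nu$ that the digits begin with the word $w$.

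*Step 1: the distribution of the digits.* Divide the indices into consecutive blocks. Block $j$ starts with one *marker* digit. Then, for each probe $(p,A)$ of the $j$th family, it contains $\lceil j/(b(1-b))\rceil$ digits assigned to that probe, where $b=p/(1+p)$.

Under $\nu_1$ and $\nu_2$, the markers are zero and the other digits are independent. A digit of block $j$ assigned to $(p,A)$ equals $1$ with odds $p$ under $\nu_2$, and with odds $(1+\epsilon_j)p$ under $\nu_1$.

The two probabilities differ by at most $\epsilon_jb(1-b)$. Hence the $\chi^2$-divergence of the $\nu_1$-marginal from the $\nu_2$-marginal is at most $\epsilon_j^2b(1-b)$. The sum over all digits is at most
$$\sum_j(j+1)N_j\epsilon_j^2<\infty.$$
Kakutani's theorem [4] states that product measures with equivalent factors and summable squared Hellinger distances are equivalent. The $\chi^2$-divergence dominates the squared Hellinger distance, so $\nu_1$ and $\nu_2$ are equivalent. By martingale convergence,
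$$L_k:=\frac{\nu_1[B_1\cdots B_k]}{\nu_2[B_1\cdots B_k]}\to L_\infty\in(0,\infty)\quad\text{a.s. under both.}$$
Neither has atoms, because the sum of $b(1-b)$ over all non-marker digits diverges.

To define $\nu_0$, draw $J$ with $\mathbb P[J=j]=2^{-j}$. Generate the blocks before $J$ as under $\nu_1$, set the marker of block $J$ to $1$, and set all later digits to $0$. This distribution is discrete. If $w$ ends in block $j$ and all its markers are zero, then
$$\nu_0[w]=2^{-j}\nu_1[w].\tag{7}$$

*Step 2: the amplitudes.* Let digit $k$ be assigned to $(p,A)$. Give $a_k$ the sign of the shifts in $A$, and consider the noise levels $\sigma=a_k/t$ for $t\in A$.

Let $x$ be a point whose first $k$ digits are $w1$. Let $\nu$ be one of the three distributions, and let $\phi(z)$ be $f(z)$ or $zf(z)$. Define the remainder $r$ by
$$\int\phi\Big(z+\frac{x-x'}\sigma\Big)\nu(dx')=\nu[w1]\,\phi(z)+\nu[w0]\,\phi(z+t)+r(z).\tag{8}$$
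If $x'$ begins with $w1$, then $|x-x'|\le2|a_{k+1}|$. If it begins with $w0$, then $|x-x'-a_k|\le2|a_{k+1}|$. Otherwise, $|x-x'|\ge|a_{k-1}|/2$. Therefore
$$\int_{-k}^k|r(z)|\,dz\le\sup_{|s|\ge|a_{k-1}|/(2\sigma)}\int_{-k}^k|\phi(z+s)|\,dz+\sup_{|s|\le2|a_{k+1}|/\sigma}\int_{|z|\le k+|t|}|\phi(z+s)-\phi(z)|\,dz.$$
By (4), the first term tends to zero as $a_k/a_{k-1}\to0$. By continuity of translations in $L^1_{\rm loc}$, the second tends to zero as $a_{k+1}/a_k\to0$.

Let $\lambda_k$ be the smallest positive probability that any of the three distributions gives to a word of length $k$. It does not depend on the amplitudes. Put
$$r_k^*(x,z)=\lambda_k^{-1}\sum_{t,\nu,\phi}|t|\,|r(z)|,$$
with $r_k^*=0$ if $k$ is a marker or the $k$th digit of $x$ is zero.

Choose the amplitudes recursively so that $\int_{-k}^kr_k^*(x,z)\,dz\le2^{-k}$ for all $x$ and $k$. Then, for every $x$, we have $r_k^*(x,z)\to0$ for almost every $z$.

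Apart from its sign, the only requirement on $a_k$ is that $|a_k|$ lie below a positive threshold determined by the earlier amplitudes. If each probe has one shift, we can therefore place all the levels $a_k/t$ in any prescribed set $S$. In the general case, let $S$ be the sequence formed by these levels.

*Step 3: the divergence.* By the Borel–Cantelli lemma, almost every $z$ is covered by the $j$th family for all large $j$. For such a $z$, select one covering probe in each of these families. The $\nu_2$-probability that all digits assigned to the selected probe of block $j$ vanish is at most $e^{-j}$.

A second application of the Borel–Cantelli lemma gives the following for $\nu_2\otimes P_Z$-almost every $(x,z)$, and hence for $\nu_1\otimes P_Z$-almost every $(x,z)$. Every sufficiently late block $j$ contains a digit $k$ with $B_k=1$ whose probe has a shift $t$ with $p\le f(z+t)\le2p$. We may also assume that $0<f(z)<\infty$, that $L_k\to L_\infty\in(0,\infty)$, and that $r_k^*(x,z)\to0$.

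Take this $k$ and $t$, and set $\sigma=a_k/t$ and $y=x+\sigma z$. Then $\rho=pf(z)/f(z+t)$ lies in $[f(z)/2,f(z)]$. For all three distributions, the main term of (8) with $\phi=f$ is at least $\lambda_kf(z)$, while the remainders are $o(\lambda_k/|t|)$. As in (3), it follows that, as $j\to\infty$,
$$m_{\nu_2}(y)=z+\frac t{1+\rho}+o(1),\qquad m_{\nu_i}(y)=z+\frac t{1+(1+\epsilon_j)\rho}+o(1),\quad i=0,1.\tag{9}$$
Hence, for $i=0,1$ and some $c(z)>0$,
$$|m_{\nu_i}(y)-m_{\nu_2}(y)|\ge\frac{|t|\epsilon_j\rho}{2(1+\rho)^2}-o(1)\ge c(z)4^j-o(1).$$

Finally, $\nu_1[w1]/\nu_2[w1]=L_k$ and $\nu_1[w0]/\nu_2[w0]=L_k/(1+\epsilon_j)$. Thus (7) and (8) give
$$\frac{g_{\nu_1}(y)}{g_{\nu_2}(y)}\to L_\infty,\qquad2^j\,\frac{g_{\nu_0}(y)}{g_{\nu_2}(y)}\to L_\infty.$$
Substitute these estimates into (1). For the pair $(\nu_1,\nu_2)$ and either label, $|\Delta_\sigma|$ is eventually at least a positive multiple of $4^j$. For the pair $(\nu_0,\nu_2)$ and $U=2$, it is eventually at least a positive multiple of $2^j$. ∎

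## Appendix B: Proof of Theorem 4

We expand $h$ in a dyadic martingale and treat the scales above and below $\sigma_n$ separately. Constants $C$ may change from line to line, but never depend on $\mu$, $h$ or $n$.

### A. Preliminaries

Replacing $Z$ by $(Z-z_0)/L$ and $\sigma$ by $L\sigma$ shifts $Y$ by a constant and divides the covariance by $L$. We may thus assume that $f$ has a mode at $0$. For $z\ge1$,
$$f(z)\le\mathbb P[Z\ge z-1]\le Ce^{-c(z-1)^3}.$$
If $f$ does not vanish for large $z$, convexity of $V=-\log f$ gives $V'(z)\ge(V(z)-V(1))/(z-1)\ge c'z^2$ for almost all large $z$. The left tail is similar. After rescaling, we may therefore assume that $f(z)\le Ce^{-2|z|}$ and that
$$\int_a^bz^2f(z)\,dz\le C\big(f(a)-f(b)\big),\qquad\tfrac1{64}\le a\le b,\tag{10}$$
together with the mirror image of (10). A lacunary sequence splits into finitely many subsequences with $\sigma_{n+1}\le\sigma_n/2$, so we assume this as well.

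At level $\sigma_n$, write $Y_n$ for the output and $g_n$ for $g_\mu$. For $y$ with $g_n(y)>0$, let $\pi$ be the posterior distribution of $X$, and let $m=m_\mu(y)$. Inside integrals against $\mu(dx)$, we abbreviate $z=(y-x)/\sigma_n$. Define
$$T_n\psi(y)=\mathrm{Cov}(\psi(X),Z\,|\,Y_n=y)=\frac1{g_n(y)}\int\psi(x)(z-m)f(z)\,\mu(dx),$$
$$\|T_n\psi\|^2=\int(T_n\psi)^2g_n\,\frac{dy}{\sigma_n},\qquad\Theta_n(y,r)=\int_{|y-x|\ge r}z^2f(z)\,\mu(dx).$$
For functions of $x$, $\|\cdot\|$ denotes the norm of $L^2(\mu)$. Note that
$$m^2\le\mathbb E[Z^2|Y_n=y]\le4+\frac{\Theta_n(y,2\sigma_n)}{g_n(y)}.\tag{11}$$

The cubic tail enters through the next lemma. The idea is that the likelihood contributed by distant points on one side is monotone, both in $y$ and from one noise level to the next.

**Lemma 3.** *Let $I$ be an interval of length $r$, and let $\kappa\ge0$ be continuous, nonincreasing and integrable on $(0,\infty)$. Then*
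$$\sum_{n:\,\sigma_n\le64r}\int_I\kappa(g_n(y))\,\Theta_n(y,2r)\,\frac{dy}{\sigma_n}\le C\int_0^\infty\kappa(v)\,dv.$$

*Proof.* Write $I=[a,a+r]$. For $y\in I$, only points $x\le a-r$ or $x\ge a+2r$ contribute to $\Theta_n(y,2r)$. By symmetry, it suffices to treat the first group. Put
$$F_n(y)=\int_{x\le a-r}f(z)\,\mu(dx)\le g_n(y).$$
Here $z\ge1/64$. Hence $F_n$ is nonincreasing on $I$, and (10) gives, for almost every $y\in I$,
$$\frac1{\sigma_n}\int_{x\le a-r}z^2f(z)\,\mu(dx)\le-CF_n'(y).$$
The contribution of these points to the $n$th term is therefore at most
$$C\int_I\kappa(F_n)(-F_n')\,dy\le C\int_{F_n(a+r)}^{F_n(a)}\kappa(v)\,dv.$$
For $x\le a-r$, we have $(a-x)/\sigma_{n+1}\ge(a+r-x)/\sigma_n$. Thus $F_{n+1}(a)\le F_n(a+r)$, and the ranges of integration do not overlap. ∎

Let $(\omega_i)_{i\in\mathbb Z}$ be independent fair bits, and define the nested partitions
$$\mathcal D_k=\Big\{[j2^{-k},(j+1)2^{-k})+\sum_{i>k}\omega_i2^{-i}:\ j\in\mathbb Z\Big\}.$$
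Sums over cells include only cells of positive $\mu$-mass. For a cell $R$, let $|R|$ be its length, $\hat R$ its parent, and $h_R$ the $\mu$-average of $h$ on $R$.

Let $M_k$ equal $h_R$ on each $R\in\mathcal D_k$, and put $D_k=M_k-M_{k-1}$. Then $M_k\to h$ in $L^2(\mu)$ and $\sum_k\|D_k\|^2\le\|h\|^2$. For $R\in\mathcal D_k$, set
$$d_R=h_R-h_{\hat R},\qquad e_R=\int_{\hat R}D_k^2\,d\mu.$$
Since $D_k$ has integral zero on $\hat R$,
$$d_R^2=e_R\Big(\frac1{\mu(R)}-\frac1{\mu(\hat R)}\Big),\qquad\sum_Re_R\le2\|h\|^2.\tag{12}$$

Define $k_n$ by $\sigma_n\le2^{-k_n}<2\sigma_n$. These integers are strictly increasing. Given $n$ and $y$, put $s_R=1+\mathrm{dist}(y,R)/\sigma_n$. The decay of $f$ gives
$$\pi(R)\le Ce^{-s_R}\mu(R)/g_n(y).\tag{13}$$

### B. Scales Above the Noise Level

We prove, without using Hölder continuity, that
$$\mathbb E_\omega\sum_n\|T_nM_{k_n}\|^2\le C\|h\|^2.\tag{14}$$

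For a cell $Q$, let $G(Q,r)=\sum|d_R|$, where the sum is over cells $R\supseteq Q$ with $|R|\le r$. Observe that
$$\sqrt{\mu(R)}\Big(\frac1{\mu(R)}-\frac1{\mu(\hat R)}\Big)\le2\big(\mu(R)^{-1/2}-\mu(\hat R)^{-1/2}\big),$$
and that the right side telescopes over the ancestors of $Q$. Hence (12) and the Cauchy–Schwarz inequality give
$$G(Q,r)^2\le2\sum_{R\supseteq Q,\ |R|\le r}\frac{e_R}{\sqrt{\mu(Q)\mu(R)}}.\tag{15}$$

Below, $Q,Q'\in\mathcal D_{k_n}$ and $s=\max\{s_Q,s_{Q'}\}$. Writing the covariance in terms of two independent posterior samples gives
$$|T_nM_{k_n}(y)|\le2\sum_{Q,Q'}\pi(Q)\pi(Q')\,s\,|h_Q-h_{Q'}|.$$

The cells $Q$ and $Q'$ lie in an interval of length $4\sigma_ns$. Choose $l$ with $8\sigma_ns\le2^{-l}<16\sigma_ns$. Conditionally on $(\omega_i)_{i>k_n}$, each endpoint of $\mathcal D_{k_n}$ is an endpoint of $\mathcal D_l$ with probability $2^{l-k_n}$. So, with conditional probability at least $1/2$, both cells lie in one cell of $\mathcal D_l$. In that case,
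$$|h_Q-h_{Q'}|\le G(Q,16\sigma_ns)+G(Q',16\sigma_ns).$$
The left side is fixed by the conditioning. Therefore $|T_nM_{k_n}(y)|$ is at most $8$ times the conditional expectation of
$$H_n(y)=\sum_{Q,Q'}\pi(Q)\pi(Q')\,s\,G(Q,16\sigma_ns).$$
By Jensen's inequality, it suffices to bound $\sum_n\int H_n^2g_n\,dy/\sigma_n$ by $C\|h\|^2$ for every $\omega$.

Since $\sum_Qs_Q^{-2}\le C$ and $\sum_{Q'}\pi(Q')=1$, the Cauchy–Schwarz inequality gives
$$H_n^2\le C\sum_Qs_Q^2\pi(Q)^2\sum_{Q'}\pi(Q')\,s^2\,G(Q,16\sigma_ns)^2.$$
Inserting (15), the quantity to be bounded is at most $C\sum_Re_RW(R)$, where
$$W(R)=\sum_{n:\,2^{-k_n}\le|R|}\int\sum_{Q\subseteq R}\frac{s_Q^2\pi(Q)^2}{\sqrt{\mu(Q)\mu(R)}}\sum_{Q':\,s\ge\ell_n/16}\pi(Q')\,s^2\,g_n\,\frac{dy}{\sigma_n}$$
and $\ell_n=|R|/\sigma_n$. In this sum, $\ell_n\ge1$ and $\ell_{n+1}\ge2\ell_n$. By (12), it remains to show that $W(R)\le C$. We split the terms into two groups.

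*Terms with $s_{Q'}\le2s_Q$.* Here $s\le2s_Q$, and so $s_Q\ge\ell_n/32$. By (13),
$$\frac{g_n\pi(Q)^2}{\sqrt{\mu(Q)\mu(R)}}\le Ce^{-s_Q}.$$
At most $\ell_n$ cells $Q$ lie in $R$. These terms therefore contribute at most
$$C\sum_n\ell_n\int_{\ell_n/32}^\infty v^4e^{-v}\,dv\le C.$$

*Terms with $s_{Q'}>2s_Q$.* Here $s=s_{Q'}>2$, so $|z|\ge s-1\ge s/2\ge\ell_n/32$ on $Q'$. Summing over these $Q'$ gives
$$g_n\sum_{Q'}\pi(Q')s^2\le4\,\Theta_n(y,|R|/32).$$
Put
$$\kappa(v)=\min\big\{\mu(R)^{-1/2}v^{-1/2},\ \mu(R)^{1/2}v^{-3/2}\big\},$$
whose integral over $(0,\infty)$ is $4$. Using $\pi(Q)^2\le\min\{\pi(Q)^{1/2},\pi(Q)^{3/2}\}$, then (13), and then $\mu(Q)\le\mu(R)$, we obtain
$$\sum_{Q\subseteq R}\frac{s_Q^2\pi(Q)^2}{\sqrt{\mu(Q)\mu(R)}}\le C\kappa(g_n)\sum_{Q\subseteq R}s_Q^2e^{-s_Q/2}\le C\kappa(g_n)\,e^{-\mathrm{dist}(y,R)/(4|R|)}.$$
Partition the line into intervals of length $r=|R|/64$, and apply Lemma 3 on each of them. The exponential factors are summable, so these terms also contribute at most $C$. This proves (14).

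### C. Scales Below the Noise Level: Hölder Densities

Suppose that $f$ is Hölder continuous with exponent $2\gamma\in(0,1]$. Combining this with $f(z)\le Ce^{-2|z|}$ gives
$$|f(z)-f(z')|\le C|z-z'|^\gamma e^{-|z|},\qquad|z-z'|\le2.$$
Fix $\omega$ and $k>k_n$, and put $\epsilon=2^{-k}/\sigma_n\le1$. We claim that
$$\|T_nD_k\|^2\le C\epsilon^{\gamma/2}\|D_k\|^2.\tag{16}$$

Let $\phi(x)=(z-m)f(z)$. Consider a cell of $\mathcal D_{k-1}$. If one of its children has zero mass, it contributes nothing to $T_nD_k(y)$. Otherwise, label its children $R,R'$ so that their $\mu$-averages satisfy $|\phi_R|\ge|\phi_{R'}|$. Its contribution is $\mu(R)d_R(\phi_R-\phi_{R'})/g_n$.

The difference $|\phi_R-\phi_{R'}|$ has two bounds. It is at most the oscillation of $\phi$ on $\hat R$, which is at most $C(s_R+|m|)\epsilon^\gamma e^{-s_R}$. It is also at most $2|\phi_R|\le C(s_R+|m|)g_n\pi(R)/\mu(R)$. Hence
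$$|T_nD_k|\le C(1+|m|)\sum_{R\in\mathcal D_k}|d_R|\,s_Ru_R,\qquad u_R=\min\Big\{\pi(R),\frac{\epsilon^\gamma e^{-s_R}\mu(R)}{g_n}\Big\}.$$

Put $\theta=\gamma/2$. Since $\sum_Ru_R\le1$ and $\sum_Rs_R^{-2/\theta}\le C/\epsilon$, Hölder's inequality gives $\sum_Ru_R^{1-\theta}s_R^{-2}\le C\epsilon^{-\theta}$. The Cauchy–Schwarz inequality and (11) then give
$$(T_nD_k)^2g_n\le C\epsilon^{-\theta}\big(g_n+\Theta_n(y,2\sigma_n)\big)\sum_Rd_R^2s_R^4u_R^{1+\theta}.$$

Fix $R$ and an integer $j\ge1$. The set $\{y:j\le s_R<j+1\}$ is covered by three intervals of length $\sigma_n$. On this set, $u_R\le\min\{1,a/g_n\}$, where $a=\epsilon^\gamma e^{-j}\mu(R)$. Lemma 3, with $r=\sigma_n$ and $\kappa(v)=\min\{1,a/v\}^{1+\theta}$, yields
$$\int_{j\le s_R<j+1}u_R^{1+\theta}\big(g_n+\Theta_n(y,2\sigma_n)\big)\frac{dy}{\sigma_n}\le Ca.$$
Multiplying by $d_R^2(j+1)^4$ and summing over $j$ and $R$ proves (16).

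For each $y$, the map $\psi\mapsto T_n\psi(y)$ is continuous on $L^2(\mu)$. So (16) implies
$$\|T_n(h-M_{k_n})\|\le C\sum_{k>k_n}2^{-\gamma(k-k_n)/4}\|D_k\|.$$
The $k_n$ are distinct, so Young's convolution inequality gives $\sum_n\|T_n(h-M_{k_n})\|^2\le C\|h\|^2$.

Together with (14), this shows that $\sum_n\|T_nh\|^2\le C\|h\|^2$. Subtracting the mean of $h$ gives (6). In particular, $\sum_n(T_nh(Y_n))^2<\infty$ a.s., which gives (5).

### D. Scales Below the Noise Level: General Log-Concave Densities

Now drop the Hölder assumption. Let $\sigma_n$ be $2^{-n^2}$, up to the rescaling above, and let $0\le h\le1$. Write
$$h=M_{k_n}+\psi_n+\chi_n,\qquad\psi_n=M_{k_{n+1}}-M_{k_n},\qquad\chi_n=h-M_{k_{n+1}}.$$
By (14), we can fix $\omega$ such that $T_nM_{k_n}(Y_n)\to0$ a.s.

*The term $\chi_n$.* This function is bounded by $1$ and has integral zero on each cell of $\mathcal D_{k_{n+1}}$. These cells have length at most $4^{-n}\sigma_n$. Let $\phi(z)$ be $f(z)$ or $zf(z)$; both have bounded variation. Subtracting on each cell the value of the kernel at its left endpoint gives
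$$\int\Big|\int\chi_n(x)\phi(z)\,\mu(dx)\Big|\frac{dy}{\sigma_n}\le\sup_{|s|\le4^{-n}}\int|\phi(v+s)-\phi(v)|\,dv\le C4^{-n}.$$
Thus $\mathbb E[\chi_n(X)|Y_n]$ and $\mathbb E[\chi_n(X)Z|Y_n]$ have $L^1$ norms at most $C4^{-n}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely both are $O(2^{-n})$, while $\mathbb E[Z|Y_n]=O(n^2)$. Hence $T_n\chi_n(Y_n)\to0$ a.s.

*The term $\psi_n$.* Let $K$ be a compact interval in the interior of $\{f>0\}$. Choose $\delta\in(0,1]$ and $c_K>0$ such that $f\ge c_K$ on $K+[-\delta,\delta]$.

Let $I$ be an interval of length $\delta\sigma_n$, and put $a=\mu(I-\sigma_nK)$. For $y\in I$, we have $g_n(y)\ge c_Ka$ and $\mathbb P[Z\in K|Y_n=y]\le Ca/g_n(y)$. Use (11), and apply Lemma 3 on an interval of length $\sigma_n$ containing $I$, with $\kappa(v)=a/\max\{v,c_Ka\}^2$. This gives
$$\int_I\mathbb P[Z\in K|Y_n=y]\;\mathbb E[Z^2|Y_n=y]\,\frac{dy}{\sigma_n}\le C_K.$$

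Since $(T_n\psi_n(y))^2\le\mathbb E[\psi_n(X)^2|Y_n=y]\,\mathbb E[Z^2|Y_n=y]$, we obtain
$$\begin{aligned}\mathbb E\big[\mathbb 1_{\{Z\in K\}}(T_n\psi_n(Y_n))^2\big]&\le\int\psi_n(x)^2\int f(z)\,\mathbb P[Z\in K|Y_n=y]\,\mathbb E[Z^2|Y_n=y]\,\frac{dy}{\sigma_n}\,\mu(dx)\\&\le C_K\|\psi_n\|^2.\end{aligned}$$
The last step sums the preceding bound over a partition of the line, using the exponential decay of $f$.

Because $\sum_n\|\psi_n\|^2\le1$, we have $T_n\psi_n(Y_n)\to0$ a.s. on $\{Z\in K\}$. Countably many such intervals $K$ exhaust the distribution of $Z$. This proves (5) and completes the proof of Theorem 4. ∎

## References

[1] L. Barletta, A. Dytso, and S. Shamai (Shitz), "Estimation error: Distribution and pointwise limits," arXiv:2501.11109, 2025.

[2] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, pp. 4857–4879, 2011.

[3] J. L. Doob, "Relative limit theorems in analysis," *J. Analyse Math.*, vol. 8, pp. 289–306, 1960.

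[4] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, vol. 49, pp. 214–224, 1948.

[5] F. Nazarov, S. Treil, and A. Volberg, "The $Tb$-theorem on non-homogeneous spaces," *Acta Math.*, vol. 190, pp. 151–239, 2003.

[6] T. Hytönen, "The sharp weighted bound for general Calderón–Zygmund operators," *Ann. of Math.*, vol. 175, pp. 1473–1506, 2012.

[7] H. Martikainen and M. Mourgoglou, "Square functions with general measures," arXiv:1212.3684, 2012.

[8] N. Brosse and A. S. Dalalyan, "Boundary-layer asymptotics for Gaussian-smoothed singular measures," arXiv:2607.04514, 2026.

[9] A. Ghasemzadeh, L. Barletta, and A. Dytso, "Excess estimation error: Bounds and connections to information dimensions," arXiv:2612.33440, 2026.

[10] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, pp. 1261–1282, 2005.

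[11] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[12] P. Sjögren, "A remark on the maximal function for measures in $\mathbb R^n$," *Amer. J. Math.*, vol. 105, pp. 1231–1233, 1983.
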